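\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{mathtools,amsthm,amsfonts,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Stop-Gradient Updates versus Symmetric Losses:\\ A Separation for Per-Query Optimization of IR Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranking models are often trained with updates that need not be the gradient of any loss, because part of the computation is hidden behind a stop-gradient. We prove that such updates can succeed where all symmetric losses fail, in the usual setting of consistency analysis where the scores of each query are free variables. For average precision and reciprocal rank, every continuous loss on a compact domain that treats documents symmetrically has, for some label distribution, a local minimum with regret at least $1/400$. In contrast, for every metric and every $\mu>0$, we build a symmetric update of the scores whose expected dynamics reach the optimal ranking from almost every initialization. This requires that the mean relevances differ by at least $\mu$ and that the optimal ranking lead by at least $\mu$; our counterexamples meet both conditions for small $\mu$. With three auxiliary variables, the second condition disappears, every initialization works, and $n$ sampled labels give average regret $O(n^{-1/3})$. These updates enumerate rankings and are not efficient in the list length. Finally, for sufficiently regular parametric scorers, we show that the stop-gradient update of SmoothI for P@$K$ and NDCG@$K$ tends at low temperature to the gradient of a metric with different discounts, and we correct it.
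\end{abstract}

\section{Introduction}

A learning-to-rank system gives a score to each document and sorts the documents by score. The metrics used in information retrieval (IR) are piecewise constant in these scores, so training has to rely on some other signal.

Two sources for this signal have been studied at length. Convex surrogate losses are easy to minimize, but no convex function of the scores is consistent for average precision (AP) or expected reciprocal rank (ERR) \cite{CUG12}. Differentiable approximations of the metric \cite{Qin10,Taylor08,Thonet21} give up convexity, and training may then end in a local optimum. Calauz\`enes and Usunier \cite{CU20} showed that, for such metrics, every consistent loss has bad local minima.

Both results concern losses, whereas several successful methods do not follow the gradient of the objective they start from. LambdaRank \cite{Burges06} specifies its update directly. SmoothI \cite{Thonet21} approximates the rank indicators by a recursion of softmaxes, and is trained with a stop-gradient inside this recursion. Its authors introduce this operator for numerical stability, and their guarantees, which concern function values, do not describe its effect. Can an update of this kind avoid the bad optima that losses must have? And what does the update of SmoothI optimize? We answer both questions through three contributions:
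\begin{itemize}
\item We show that, for AP and reciprocal rank, every symmetric loss on a compact domain has a local minimum with regret at least $1/400$ for some label distribution. The loss need not be convex or consistent, and it may use any number of query-level auxiliary variables.
\item Our main result is that symmetric stop-gradient updates escape this obstruction, for every metric, on label distributions with separated mean relevances. One update uses the scores alone and works from almost every initialization when the optimal ranking leads by a margin. Another uses three auxiliary variables, needs no margin, works from every initialization and has a polynomial rate in the number of sampled labels.
\item Under a density condition on the scores, we show that the update of SmoothI for discounts $d_1,\dots,d_K$ tends to the gradient of the metric with discounts $d_r+\dots+d_K$. Differencing the discounts removes this bias.
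\end{itemize}
The first two contributions treat the scores of a query as free variables, as in \cite{CU20,CUG12}. The updates we build enumerate all rankings: they establish what is possible, and are not meant as practical algorithms. The third contribution covers parametric models shared across queries.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:loss} treats losses and Section~\ref{sec:updates} treats updates. We turn to SmoothI in Section~\ref{sec:smoothi}, review earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

A query has $N\ge3$ documents. Their relevance vector $y$ lies in a finite subset of $[0,1]^N$ that is closed under permutations. A ranking is a permutation $\sigma$, where $\sigma(r)$ is the document at rank $r$. A \textit{metric} $M(\sigma,y)\in[0,1]$ is any function of $(y_{\sigma(1)},\dots,y_{\sigma(N)})$. This includes P@$K$, NDCG@$K$ and ERR. For $y\in\{0,1\}^N$ it includes
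\[
\mathrm{AP}(\sigma,y)=\frac1{\sum_jy_j}\sum_{r=1}^N\frac{y_{\sigma(r)}}r\sum_{l\le r}y_{\sigma(l)},
\qquad
\mathrm{RR}(\sigma,y)=\max_r\frac{y_{\sigma(r)}}r,
\]
both set to $0$ when $y=0$. The reciprocal rank RR is the ERR of a user who stops at the first relevant document.

The labels follow an unknown distribution $q$. Writing $q$ in place of $y$ denotes an expectation, as in $M(\sigma,q)=\E_{y\sim q}M(\sigma,y)$. Let $\sigma_s$ sort the scores $s\in\R^N$ in decreasing order, with ties broken uniformly at random. The \textit{gaps} of $s$ are the differences between consecutive sorted scores, and its \textit{regret} is
\[
\Reg_q(s)=\max_\sigma M(\sigma,q)-\E\,M(\sigma_s,q).
\]
The learner keeps a state $z=(s,a)\in\Omega\times A$. Here $\Omega\subseteq\R^N$ is nonempty, closed, convex and invariant under permutations. The set $A$ is a product of closed intervals and circles holding query-level auxiliary variables, and is a single point if there are none. Renaming the documents permutes $s$ and $y$ and leaves $a$ unchanged.

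\begin{definition}
A loss is a continuous function $L(z,y)$, and an update is a continuous vector field $U(z,y)$ on the states. They are symmetric if $L(\tau z,\tau y)=L(z,y)$, respectively $U(\tau z,\tau y)=\tau U(z,y)$, for every renaming $\tau$.
\end{definition}

An update sees one label vector at a time and does not know $q$. Its \textit{expected dynamics} are $\dot z=U(z,q)$, and gradient descent is the case $U=-\nabla L$. The stop-gradient $\mathrm{sg}[\cdot]$ keeps the value of its argument and has derivative zero \cite{Oord17}. Back-propagation through $-\langle\mathrm{sg}[U(z,y)],z\rangle$ therefore gives the descent direction $U(z,y)$, so every update can be realized with a stop-gradient.

\begin{definition}
Let $p_i=\E_{y\sim q}\,y_i$. The distribution $q$, or the vector $p$, is $\mu$-separated if $|p_i-p_j|\ge\mu$ for all $i\ne j$. It has margin $\mu$ if some $\sigma^*$ satisfies $M(\sigma^*,q)\ge M(\sigma,q)+\mu$ for all $\sigma\neq\sigma^*$.
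\end{definition}

Separation only makes the documents distinguishable. It does not imply that sorting by $p$ is optimal. We write $e_i$ for the standard basis vectors and $x_+$ for $\max(x,0)$.

\section{Local Optima of Symmetric Losses}
\label{sec:loss}

Let $\tau$ exchange documents $1$ and $2$, and let $q_\nu=(1-\nu)q+\nu\,\tau q$. Our obstruction comes from the fact that exchanging the labels of two documents with probability $1/4$ can already reverse their optimal order.

\begin{lemma}\label{lem:reversal}
Let $M$ be AP or RR. There are a distribution $q$ and a number $\mu_N>0$ such that:
\begin{itemize}
\item[(i)] $\Reg_{q_\nu}(s)\ge1/200$ if $\nu\in\{0,3/4\}$ and $s_2>s_1$, and also if $\nu=1/4$ and $s_1>s_2$;
\item[(ii)] $\Reg_{q_\nu}(s)\ge1/400$ if $\nu\in[0,1/4]$ and $s_1=s_2$;
\item[(iii)] $q_0$, $q_{1/4}$ and $q_{3/4}$ are $\mu_N$-separated and have margin $\mu_N$. For AP, every $q_\nu$ with $\nu\in[0,1/4]$ is $\mu_N$-separated.
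\end{itemize}
\end{lemma}

\begin{proof}
For AP, let the set of relevant documents be $\{1\}$, $\{2,3\}$ or $\{3\}$ with probabilities $10/25$, $12/25$ and $3/25$. For RR, let it be $\{1,3\}$, $\{1\}$ or $\{2\}$ with probabilities $17/25$, $1/25$ and $7/25$. Moving documents $4,\dots,N$ to the end never lowers either metric. The values of $300\,M(\sigma,q_\nu)$ are then:
\begin{center}
\begin{tabular}{@{}lcccccc@{}}
\toprule
Ranking & 123 & 132 & 312 & 213 & 231 & 321\\ \midrule
AP, $\nu=0$ & 216 & \textbf{222} & 216 & 192 & 202 & 220\\
AP, $\nu=1/4$ & 210 & 217 & 217 & 198 & 207 & \textbf{219}\\
RR, $\nu=0$ & \textbf{258} & 244 & 238 & 192 & 190 & 250\\
RR, $\nu=1/4$ & 241.5 & 230.5 & 241 & 208.5 & 203.5 & \textbf{247}\\ \bottomrule
\end{tabular}
\end{center}
Since $q_{3/4}=\tau q_{1/4}$, this gives (i) with the bound $2/300$.

If $s_1=s_2$, then $\sigma$ and $\tau\sigma$ are equally likely. The average of their two values does not depend on $\nu$, and is at most $218$ for AP and $244$ for RR. For $\nu\le1/4$, the ranking 321 is worth at least $219$ and $247$ respectively. This gives (ii) with the bound $1/300$.

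Finally, perturb $q$ by at most $1/3000$ in total variation. Regrets change by at most $2/3000$, so (i) and (ii) hold as stated. Equality of two mean relevances, or of the values of two rankings, is a nontrivial linear condition on a distribution, as labels with one relevant document show. The map $q\mapsto q_\nu$ is linear and invertible for $\nu\ne1/2$. A generic perturbation therefore gives the first part of (iii). For AP and $\nu\le1/4$, the unperturbed means of the first three documents are $0.4+0.08\nu$, $0.48-0.08\nu$ and $0.6$. The other means are small, distinct and independent of $\nu$, which gives the second part.
\end{proof}

The next theorem shows that no symmetric loss can follow such a reversal.

\begin{theorem}\label{th:loss}
Let $M$ be AP or RR and let $L$ be a symmetric loss. For some $q'\in\{q_0,q_{1/4},q_{3/4}\}$, one of the following holds:
\begin{itemize}
\item[(a)] there is a nonempty open set of states, all with regret at least $1/200$, that cannot be left by a continuous path along which $L(\cdot,q')$ is nonincreasing;
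\item[(b)] the infimum of $L(\cdot,q')$ is approached by states with regret at least $1/400$.
\end{itemize}
If $\Omega\times A$ is compact, then $L(\cdot,q')$ has a local minimizer with regret at least $1/400$.
\end{theorem}

\begin{proof}
On the wall $\{s_1=s_2\}$ we have $\tau z=z$, so $L(z,q_\nu)$ does not depend on $\nu$. Let $L_0$ be its infimum on the wall. For $\nu\in\{0,1/4,3/4\}$, let $O_\nu$ be the set of states that satisfy $L(z,q_\nu)<L_0$ and lie on the side of the wall given in Lemma~\ref{lem:reversal}(i). A nonincreasing path from $O_\nu$ cannot reach the wall. Hence (a) holds if some $O_\nu$ is nonempty.

Suppose that all three sets are empty. Then $L(z,q_{1/4})\ge L_0$ when $s_1>s_2$. When $s_2>s_1$,
\[
L(z,q_{1/4})=\tfrac23L(z,q_0)+\tfrac13L(z,q_{3/4})\ge L_0 .
\]
Thus $L_0$ is the global infimum for $q_{1/4}$, and Lemma~\ref{lem:reversal}(ii) gives (b).

On a compact domain, the infimum in (b) is attained on the wall. In case (a), a minimizer over the corresponding closed side has value below $L_0$. It lies off the wall and is therefore a local minimizer.
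\end{proof}

The theorem concerns a fixed loss. It does not cover losses that change during training, injected noise, or extra outputs attached to individual documents or pairs.

\section{Stop-Gradient Updates for Arbitrary Metrics}
\label{sec:updates}

\subsection{Convergence with the Scores Alone}

We now show that the obstruction is not due to symmetry or to sorting by scores. It disappears once the update is allowed not to be a gradient.

\begin{theorem}\label{th:scores}
For every metric and every $\mu>0$ there is a symmetric Lipschitz update, on a compact convex set of scores and with no auxiliary variable, with the following property. If $q$ is $\mu$-separated and has margin $\mu$, then from Lebesgue-almost every initialization the expected dynamics reach the optimal ranking in finite time and keep it forever, with gaps bounded away from zero.
\end{theorem}

For $\mu\le\mu_N$, a single update thus succeeds on all three distributions of Theorem~\ref{th:loss}. The idea is that the mean and the spread of the scores do not affect the ranking. We make them rotate, which provides a clock and one bit of memory.

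\begin{proof}
\textit{Coordinates.} Let $m$ be the mean score, $\rho=\|s-m\mathbf 1\|$ and $u=(s-m\mathbf 1)/\rho$. Take $\Omega=\{|m|\le20,\ \rho\le20\}$, and define $x\ge-2$ and an angle $\phi$ by
\[
(m,\rho-10)=(2+x)(\cos\phi,\sin\phi).
\]
The ranking $\sigma$ depends only on $u$, which lies on the unit sphere of $\mathbf 1^\perp$. The memory $x$ and the clock $\phi$ are invariant under renaming.

Let $V(u)=\prod_{i<j}(u_i-u_j)^2$, with maximum $V^*$ on this sphere. Call $u$ \textit{ready} if $V(u)>V^*/2$. All gaps of a ready vector are at least some $\Delta_0>0$.

\textit{Instructions.} We use Lipschitz cutoffs with values in $[0,1]$:
\begin{itemize}
\item $\chi(u)$ is a function of the gaps, equal to $1$ if they are all at least $\Delta_0$, and to $0$ if one is at most $\Delta_0/2$;
\item $\chi_r(u)$ is defined likewise, ignoring the gap between ranks $r$ and $r+1$;
\item $\eta(x)$ is $1$ on $[0,1]$ and $0$ outside $(-1/2,3/2)$;
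\item $\xi(x)$ is $1$ for $x\le1/2$ and $0$ for $x\ge3/2$.
\end{itemize}
Let $\Pi_u$ be the projection onto the tangent space of the sphere. For permutations $\pi,\pi'$, a rank $r<N$ and a sign $\omega=\pm1$, consider the following fields, each of which moves only the variable shown:
\begin{align*}
\textsc{Wait}:&\quad \dot u=\Pi_u\nabla V(u),\\
\textsc{Reset}:&\quad \dot x=-x,\\
\textsc{Test}(\pi,\pi'):&\quad \dot x=x(x-1)(2-x)+\tfrac2\mu\,\eta(x)\chi(u)\big(M(\sigma\pi',y)-M(\sigma\pi,y)\big),\\
\textsc{Sort}(r,\omega):&\quad \dot u=\xi(x)\chi_r(u)\big(\omega\Delta_0(y_i-y_j)-(u_i-u_j)\big)\,\Pi_u(e_i-e_j),
\end{align*}
where $\{i,j\}=\{\sigma(r),\sigma(r+1)\}$. The last expression is unchanged when $i$ and $j$ are exchanged. All four fields are therefore symmetric and Lipschitz for bounded $x$. We describe their expected dynamics, running the last three for a large time $T=T(N,\mu)$.

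\textsc{Wait} fixes every $u$ with a tie. From any other $u$ it preserves the ranking, and $V$ increases to $V^*$. Indeed, by homogeneity a tie-free critical point satisfies $\nabla\log V=N(N-1)u$. It is thus a critical point of $\log V-\binom N2\|u\|^2$, which is strictly concave on the cone of each ranking. So each ranking has only one such point, where $V=V^*$.

\textsc{Reset} sends $[-1,3]$ into $[-1/2,1/2]$.

\textsc{Test} preserves the intervals $[-1/2,2]$ and $[3/2,2]$. Let $u$ be ready and let $f=M(\sigma\pi',q)-M(\sigma\pi,q)$. If $f\le0$, it also preserves $[-1/2,1/2]$. If $f\ge\mu$, then $\dot x\ge x(x-1)(2-x)+2\eta(x)$, which is positive on $[-1/2,3/2]$. In that case it sends $[-1/2,2]$ into $[3/2,2]$.

\textsc{Sort} does nothing if $x\ge3/2$. Let $x\le1/2$ and let $u$ start ready, with $i$ above $j$. Put $\Delta=u_i-u_j$ and $\Delta^*=\omega\Delta_0(p_i-p_j)$, and write $u=\frac\Delta2(e_i-e_j)+u^\perp$. As long as $\chi_r=1$, the direction of $u^\perp$ is constant and
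\[
\dot\Delta=(\Delta^*-\Delta)(2-\Delta^2),\qquad 2-\Delta^2=2\|u^\perp\|^2 .
\]
Since $|\Delta^*|\le\Delta_0\le\Delta(0)$, we have $|\Delta|\le\Delta(0)$ and $\|u^\perp\|\ge\|u^\perp(0)\|$ throughout. No other gap falls below its initial value, so $\chi_r$ stays equal to $1$. As $N\ge3$, two coordinates of $u^\perp$ differ by at least $\Delta_0$, whence $2-\Delta^2\ge\Delta_0^2$. Because $|\Delta^*|\ge\Delta_0\mu$, at time $T$ the sign of $\Delta$ is that of $\Delta^*$. Hence one choice of $\omega$ swaps the two documents, the other keeps their order, and no tie remains.

\textit{The program.} For each $\pi\ne\mathrm{id}$, choose $r_\pi$ with $\pi^{-1}(r_\pi)>\pi^{-1}(r_\pi+1)$. The documents at ranks $r_\pi$ and $r_\pi+1$ of $\sigma$ then appear in the opposite order in $\sigma\pi$. For each such $\pi$ and each $\omega$, form the block
\[
\textsc{Wait};\quad\textsc{Reset};\quad\textsc{Test}(\pi,\pi')\text{ for every }\pi';\quad\textsc{Sort}(r_\pi,\omega).
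\]
Place the blocks around the circle of $\phi$, with one arc per instruction. On each arc, multiply the field of the instruction by a Lipschitz function of $\phi$ that has integral $T$, is positive inside the arc and vanishes at its ends. Set $\dot\phi=1$, except on a \textsc{Wait} arc with midpoint $\phi_0$ and half-length $h$, where
\[
\dot\phi=\min\big\{1,\ |\phi-\phi_0|/h+(V(u)-V^*/2)_+\big\}.
\]
The clock can pass $\phi_0$ only once $u$ is ready, and it stays in the arc forever only if $u$ has a tie.

To extend this field to $\Omega$, multiply it by a cutoff in $x$ equal to $1$ on $[-1,3]$ and to $0$ outside $(-3/2,4)$. Add the radial field $\dot x=(-1/2-x)_+-(x-2)_+$, and multiply the sum by $\min\{1,2+x,\rho\}$. The last factor equals $1$ for $x\in[-1,3]$. It makes the field Lipschitz in $s$ near the null sets $\{x=-2\}$ and $\{\rho=0\}$, where the coordinates are singular. The set $\Omega$ is forward invariant. Every trajectory starting outside these two null sets enters $\{-1\le x\le3\}$ and stays there. The radial field only helps \textsc{Reset}, and vanishes once a \textsc{Reset} has been completed.

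\textit{Correctness.} A trajectory whose clock is blocked forever has a tie at some integer time. Ties form a null set, and the flow maps have Lipschitz inverses. Such trajectories therefore start in a null set.

On the remaining trajectories the clock turns forever. Consider a complete block, in which $u$ is ready after \textsc{Wait}. If $\sigma\pi\ne\sigma^*$, some test has $f\ge\mu$. Then $x$ ends in $[3/2,2]$ and the ranking does not change. If $\sigma\pi=\sigma^*$, every test has $f\le0$ and \textsc{Sort} is active. For one of the two signs it removes an inversion with respect to $\sigma^*$, and for the other it keeps the ranking.

Thus no complete block creates an inversion, and each full turn removes at least one until $\sigma=\sigma^*$. From then on \textsc{Sort} is never active. After the next \textsc{Wait}, $u$ stays ready, so the gaps of $s$ are at least $5\Delta_0$.
\end{proof}

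\subsection{Convergence from Every Initialization}

On a convex state space, some exceptional initializations are unavoidable.

\begin{proposition}\label{prop:rest}
Let $M$ be AP and let $\Omega\times A$ be compact and convex. Every update, symmetric or not, has a rest point with regret at least $1/400$ for some $\mu_N$-separated distribution. Here a rest point is a fixed point of $z\mapsto\mathrm{Proj}_{\Omega\times A}(z+U(z,q))$.
\end{proposition}

\begin{proof}
Browder's theorem \cite{Browder60} concerns a continuous family of self-maps of a compact convex set, indexed by a compact interval. It states that some connected set of pairs (parameter, fixed point) meets both ends of the interval. Apply it to $q_\nu$, $\nu\in[0,1/4]$. If all these fixed points had regret below $1/400$, Lemma~\ref{lem:reversal} would give $s_1>s_2$ at $\nu=0$, $s_1<s_2$ at $\nu=1/4$, and $s_1\ne s_2$ throughout. This contradicts connectedness.
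\end{proof}

Auxiliary angles remove this difficulty. They also let us drop the margin condition and make the scores themselves converge.

\begin{theorem}\label{th:every}
For every metric and every $\mu>0$ there are a constant $C$ and a symmetric Lipschitz update, on a compact state space with three auxiliary variables, with the following property. For every $\mu$-separated $q$ and every initial state, the scores converge under the expected dynamics to a tie-free vector whose ranking is optimal, and
\[
\int_0^\infty\Reg_q(s(t))\,dt\le C .
\]
If symmetry is not required, there is such an update for which this holds for every $q$.
\end{theorem}

A symmetric update does need some condition on $q$. Suppose that the relevant set is $\{1,2\}$ or $\{3,4\}$ with equal probabilities. Initial ties $s_1=s_2$ and $s_3=s_4$ then persist, and they force a positive regret for RR.

The construction rests on a symmetric way of visiting all rankings. We drive all the scores with one common signal, and let each decay at a rate set by its own relevance.

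\begin{lemma}\label{lem:curve}
For $\mu>0$ there are a smooth function $c$, with period $P$ and $b=\max|c|$, and a number $\ell\in(0,P)$ with the following property. Let $p\in[0,1]^N$ be $\mu$-separated, let $\sigma$ be a ranking, and let $\bar s$ solve
\begin{equation}\label{eq:curve}
d\bar s_i/d\phi=c(\phi)-(1+p_i)\bar s_i,\qquad\bar s(\phi_0)\in[-b,b]^N .
\end{equation}
There is $\phi_1\in[\phi_0,\phi_0+2P]$ such that, on each window $[\phi_1+jP,\phi_1+jP+\ell]$, $j=0,1,\dots$, the vector $\bar s$ has ranking $\sigma$ and gaps larger than $2$.
\end{lemma}

\begin{proof}
The functions $t\mapsto e^{-(1+p_i)(1-t)}$ are linearly independent. Hence there is a smooth pulse $f$, compactly supported in $(0,1)$, such that the numbers $\int_0^1e^{-(1+p_i)(1-t)}f(t)\,dt$ have ranking $\sigma$ and gaps larger than $4$. This condition is open in $p$. By compactness, finitely many pulses serve all pairs $(p,\sigma)$. Let $b$ be the largest of their sup norms, so that $b>2$.

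One period of $c$ plays these pulses in turn, each after a pause of length $\log(2b)$ during which $c=0$. The box $[-b,b]^N$ is invariant, and $|\bar s_i|\le1/2$ after a complete pause. At the end of the appropriate pulse, $\bar s$ therefore has ranking $\sigma$ and gaps larger than $3$. Since $|d\bar s_i/d\phi|\le3b$, we can take $\ell=1/(6b)$.
\end{proof}

We now define the update. It follows this curve only while an alarm $x$ reports that a better ranking exists.

Let $\chi:\R^N\to[0,1]$ now be a smooth symmetric cutoff, equal to $1$ when all gaps are at least $1$ and to $0$ when some gap is at most $1/2$. For each permutation $\pi$, take a smooth $\beta_\pi:\R/\mathbb Z\to[0,1]$ equal to $1$ on an arc of length $1/(2N!)$, with disjoint supports for different $\pi$. Put
\[
D(s,\theta,y)=1-\chi(s)+\chi(s)\sum_\pi\beta_\pi(\theta)\big(M(\sigma_s\pi,y)-M(\sigma_s,y)\big).
\]
This function is smooth in $(s,\theta)$, and $|D|\le1$. Let $B=\max|D+\partial_\theta D|$ and $\kappa=\ell/(12B+8)$. The state is $(s,\phi,\theta,x)\in[-b,b]^N\times\R/P\mathbb Z\times\R/\mathbb Z\times[-B,B]$, and the update is
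\begin{equation}\label{eq:update}
\begin{aligned}
\dot s_i&=\kappa x_+\big(c(\phi)-(1+y_i)s_i\big),&\qquad\dot\phi&=\kappa x_+,\\
\dot x&=D(s,\theta,y)+\partial_\theta D(s,\theta,y)-x,&\dot\theta&=1 .
\end{aligned}
\end{equation}
It is symmetric and Lipschitz, and it keeps the state space invariant. In the rest of this section, $C$ denotes constants that depend on neither $q$ nor the initial state, and we lift $\phi$ to $\R$.

\begin{proof}[Proof of Theorem~\ref{th:every}]
Write $D$ for $D(s,\theta,q)$ and let $v=x-D$. The term $\partial_\theta D$ in Eq.~\ref{eq:update} cancels the motion of $\theta$, so
\begin{equation}\label{eq:lag}
\dot v=-v-\langle\nabla_sD,\dot s\rangle,\qquad|v|\le B+1 .
\end{equation}

\textit{The search stops.} We have $s(t)=\bar s(\phi(t))$, where $\bar s$ solves Eq.~\ref{eq:curve}. Apply Lemma~\ref{lem:curve} to an optimal ranking. Inside a window, $D\le0$ and $\nabla_sD=0$. There $x_+\le|v|$, and $v$ decays at rate $1$. So $\phi$ advances by at most $\kappa(B+1)<\ell$ and never leaves the window. The total advance of $\phi$ is thus at most $3P$.

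It follows that $\int_0^\infty x_+\,dt\le C$, that the path of $s$ has length at most $C$, and that $s$ has a limit $s_\infty$. Eq.~\ref{eq:lag} then gives $\int_0^\infty|v|\,dt\le C$. As $D_+\le x_++|v|$, we obtain $\int_0^\infty D_+\,dt\le C$.

\textit{It stops only at an optimum.} Let $G(s)=1-\chi(s)+\chi(s)\Reg_q(s)$. This function is continuous, and $G\ge\Reg_q$. For each $s$, the equality $D(s,\theta,q)=G(s)$ holds on an arc of length $1/(2N!)$. Since $D$ is Lipschitz in $s$ and $\theta$ makes one turn per unit of time,
\begin{equation}\label{eq:scan}
\sup_{t\in[k,k+1]}G(s(t))\le C\int_k^{k+1}\big(D_++\|\dot s\|\big)\,dt .
\end{equation}
Summing over $k$ gives $\int_0^\infty G(s(t))\,dt\le C$. In particular $G(s_\infty)=0$, which means that $\chi(s_\infty)=1$ and $\Reg_q(s_\infty)=0$.

For the last statement, replace $y_i$ by $i/N$ in the equation for $\dot s_i$, and use Lemma~\ref{lem:curve} with $\mu=1/N$.
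\end{proof}

\subsection{Speed of Convergence with Sampled Labels}

The guarantee survives when the expected dynamics are replaced by stochastic steps, each based on one label vector.

\begin{theorem}\label{th:sgd}
Let $U$ be the update of Eq.~\ref{eq:update}, and let $z_{k+1}=z_k+\gamma U(z_k,y_k)$, where the $y_k$ are independent samples from a $\mu$-separated $q$. There are $C,\gamma_0>0$, depending only on $N$, $\mu$ and the metric, such that for every initial state, every $\gamma\le\gamma_0$ and every $n\ge1$,
\[
\frac1n\sum_{k<n}\E\,\Reg_q(s_k)\le C\Big(\frac1{\gamma n}+\sqrt\gamma\Big).
\]
The choice $\gamma=\gamma_0n^{-2/3}$ gives $O(n^{-1/3})$. The nonsymmetric variant satisfies the same bound for every $q$.
\end{theorem}

\begin{proof}
For small $\gamma$ the iterates stay in the state space. Let $h_k=\phi_{k+1}-\phi_k=\gamma\kappa(x_k)_+$, which is determined before $y_k$ is drawn, and let $\Phi=\sum_{k<n}h_k$. We control the noise in the scores and in the alarm, and then bound $\Phi$.

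\textit{Scores.} Let $\bar s$ solve Eq.~\ref{eq:curve} with $\bar s(\phi_0)=s_0$, and let $\varepsilon_k=s_k-\bar s(\phi_k)$. Then
\[
\varepsilon_{k+1,i}=\big(1-h_k(1+p_i)\big)\varepsilon_{k,i}+h_k(p_i-y_{k,i})s_{k,i}+O(h_k^2).
\]
The middle term has conditional mean zero. Hence the conditional mean of $\|\varepsilon_{k+1}\|^2$ is at most $(1-h_k)\|\varepsilon_k\|^2+Ch_k^2$, and summing gives $\E\sum_{k<n}h_k\|\varepsilon_k\|^2\le C\gamma\,\E\Phi$. Call step $k$ \textit{bad} if $\|\varepsilon_k\|>1/4$, and let $\Phi_{\rm bad}$ be the sum of $h_k$ over the bad steps. We get $\E\Phi_{\rm bad}\le C\gamma\,\E\Phi$.

\textit{Alarm.} Let $D_k=D(s_k,\theta_k,q)$ and $v_k=x_k-D_k$. Then
\[
v_{k+1}=(1-\gamma)v_k+\gamma\xi_k+O(\gamma^2)+\zeta_k,\qquad
\zeta_k=D(s_k,\theta_{k+1},q)-D(s_{k+1},\theta_{k+1},q),
\]
where the $\xi_k$ are martingale differences bounded by $2B$, and $|\zeta_k|\le Ch_k$. Split $v_k=v'_k+v''_k$, with $v''_0=v_0$ and $v''_{k+1}=(1-\gamma)v''_k+\zeta_k$. Summing geometric series gives $\E|v'_k|\le C\sqrt\gamma$ and $|v'_k|\le2B+1$, hence $|v''_k|\le3B+2$. For any set $I$ of consecutive steps, it follows that
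\begin{equation}\label{eq:drift}
\gamma\sum_{k\in I}|v''_k|\le3B+2+\sum_{k\in I}|\zeta_k| .
\end{equation}

\textit{Total advance.} Take a window of Lemma~\ref{lem:curve}, for an optimal ranking, that is crossed completely. Let $I$ be the set of steps with $\phi_k$ in this window. As $h_k\le\ell/4$, we have $\sum_Ih_k\ge3\ell/4$. If $k\in I$ is not bad and $\gamma$ is small, then $s_k$ and $s_{k+1}$ both have this ranking, with gaps larger than $1$. So $\zeta_k=0$, $D_k\le0$ and $h_k\le\gamma\kappa|v_k|$. By Eq.~\ref{eq:drift} and $\kappa(3B+2)=\ell/4$,
\[
\frac\ell2\le\kappa\gamma\sum_{k\in I}|v'_k|+C\sum_{k\in I,\ k\text{ bad}}h_k .
\]
At least $\Phi/P-4$ disjoint windows are crossed completely. Summing over them gives $\Phi\le C(1+\gamma\sum_{k<n}|v'_k|+\Phi_{\rm bad})$. Taking expectations and absorbing the last term, we obtain $\E\Phi\le C(1+n\gamma^{3/2})$.

\textit{Regret.} The argument for Eq.~\ref{eq:scan}, applied to blocks of $\lceil1/\gamma\rceil$ steps, gives
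\[
\gamma\sum_{k<n}G(s_k)\le C\Big(1+\Phi+\gamma\sum_{k<n}(D_k)_+\Big).
\]
We have $(D_k)_+\le(x_k)_++|v'_k|+|v''_k|$. By Eq.~\ref{eq:drift}, the right-hand side therefore has expectation at most $C(1+n\gamma^{3/2})$. Dividing by $\gamma n$ concludes the proof.
\end{proof}

\section{Application to SmoothI}
\label{sec:smoothi}

Since a stop-gradient can change the outcome of training, it matters what a given one does. For positive scores and $\delta\in(0,1/2)$, the rank indicators of \cite{Thonet21} are
\[
I_j^r=\frac{e^{\alpha s_jQ_j^r}}{\sum_ie^{\alpha s_iQ_i^r}},\qquad Q_j^r=\prod_{l<r}(1-I_j^l-\delta).
\]
Let $\bar y_r=\sum_jy_jI_j^r$. The approximations of P@$K$ and NDCG@$K$ in \cite{Thonet21} have the form $\sum_{r\le K}d_r\,g(\bar y_r)$. Here $K\le N$, the gain $g$ is smooth, and the discounts $d_r$ may depend on $y$ through a normalization. Training applies a stop-gradient to the masks $Q^r$, which yields the update
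\[
U_j^\alpha(s,y)=\alpha\sum_{r\le K}d_r\,g'(\bar y_r)\,Q_j^rI_j^r\,(y_j-\bar y_r).
\]
We compare it with the gradient of the (unnormalized) metric
\[
M^+(\sigma,y)=\sum_{r\le K}(d_r+\dots+d_K)\,g(y_{\sigma(r)}).
\]

Consider a model with parameters $w$ in an open set. On a random query with labels $Y$, it outputs scores $S_w$. We assume the following.
\begin{itemize}
\item[(C1)] $S_w$ is continuously differentiable in $w$ with bounded Jacobian $\partial_wS_w$, stays in a fixed compact subset of $(0,\infty)^N$, and almost surely has no ties. For each $y$, the matrix-valued measure $\E[\partial_wS_w\,\mathbf 1\{S_w\in\cdot\,,\ Y=y\}]$ has a density $J_y(w,s)$ that is continuous in $(w,s)$.
\end{itemize}
This holds near any $w\ne0$ for a linear scorer shifted by a large constant, if the feature matrix has a continuous, compactly supported density given the labels.

\begin{theorem}\label{th:smoothi}
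Under \textnormal{(C1)},
\[
\lim_{\alpha\to\infty}\E\big[(\partial_wS_w)^\top U^\alpha(S_w,Y)\big]=\nabla_w\,\E\,M^+(\sigma_{S_w},Y).
\]
\end{theorem}

\begin{proof}
Fix $y$ and set $d_r=0$ for $r>K$. The distributional gradient $\nabla M^+$ of $s\mapsto M^+(\sigma_s,y)$ is a measure carried by the ties. Where documents $i$ and $j$ tie at ranks $r$ and $r+1$, its density with respect to the coordinates other than $s_i$ is
\begin{equation}\label{eq:jump}
d_r\big(g(y_i)-g(y_j)\big)(e_i-e_j).
\end{equation}
We first show that $U^\alpha$ converges to $\nabla M^+$ against continuous functions with compact support in $(0,\infty)^N$.

Let $h=\alpha^{-2/3}$. Since $U^\alpha=O(\alpha)$, we may discard sets of volume $O(h^2)$. Call row $l$ \textit{sharp} if the largest value $s_kQ_k^l$ exceeds all the others by at least a fixed multiple of $h$. Such a row is within $e^{-c\alpha^{1/3}}$ of a basis vector, for some $c>0$. Its contribution to $U^\alpha$, and the errors it passes to later rows, are then smaller than any power of $1/\alpha$. We omit these errors.

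Discard the scores with two gaps below $h$. If no gap is below $h$, all rows are sharp: the documents already selected have negative masks, and the others share a positive mask. It remains to treat the slab where $|s_i-s_j|<h$ for the documents at ranks $r$ and $r+1$, with $r\le K$. There the rows before $r$ are sharp. Row $r$ gives weights $t$ and $1-t$ to $i$ and $j$, where
\[
t=\big(1+e^{-\alpha(1-\delta)^{r-1}(s_i-s_j)}\big)^{-1}.
\]
Its contribution is $d_r\,\partial_{s_i}\big[g(ty_i+(1-t)y_j)\big](e_i-e_j)$. Across the slab, this has bounded $L^1$ norm and its integral tends to Eq.~\ref{eq:jump}.

We claim that the later rows are sharp outside a set of volume $O(h^2)$. Suppose that rows $r+1,\dots,l-1$ are sharp. Then
\[
Q_i^l=(1-t-\delta)A_i,\qquad Q_j^l=(t-\delta)A_j,\qquad Q_k^l=A_k\quad(k\ne i,j),
\]
where the $A$'s belong to a finite set of products of the factors $1-\delta$ and $-\delta$. For each choice of them and each $k\ne i,j$, discard the points where $s_kA_k$ is within $h$ of the value of another document. This confines $s_k$ to a set of length $O(h)$, and so removes volume $O(h^2)$ from the slab.

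Only the comparison between $i$ and $j$ is left. If $t\in[\delta/2,1-\delta/2]$, then $s_i-s_j=O(1/\alpha)$. The two values differ by $s_i\big((1-t-\delta)A_i-(t-\delta)A_j\big)+O(1/\alpha)$. The bracket is affine in $t$ and is nonzero at $t=\delta$. So the difference is below $h$ only for $t$ in a set of length $O(h)$, which corresponds to volume $O(h/\alpha)$.

If $t>1-\delta/2$, the mask of $i$ after row $r$ is negative and bounded away from zero. Each row gives a negative factor to at most one document, so every row contains a document with a nonnegative mask. Hence $i$ stays far from the top of all later rows, and its mask stays negative. The case $t<\delta/2$ is the same with $j$. This proves the claim, and with it the convergence of $U^\alpha$.

Taking the entries of $J_y(w,\cdot)$ as test functions, the limit in the theorem equals $\sum_y\int J_y^\top\,d(\nabla M^+)$. Let $M^+_\epsilon$ be a mollification of $M^+$ in $s$. Then $\E M^+_\epsilon(S_w,Y)\to\E M^+(\sigma_{S_w},Y)$, because ties have probability zero. The gradients $\nabla_w\E M^+_\epsilon(S_w,Y)=\sum_y\int J_y^\top\nabla M^+_\epsilon\,ds$ converge to the same sum, locally uniformly in $w$ by continuity of $J_y$. That sum is therefore the gradient of $\E M^+(\sigma_{S_w},Y)$.
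\end{proof}

For P@$K$, the update thus follows a metric with linear discounts $(K-r+1)/K$. For NDCG@$N$ the difference can be large. Take one relevant document and let $N\to\infty$. A system that ranks it first half of the time, and last otherwise, has NDCG above $1/2$ and obtains $1/2+o(1)$ of the maximal $M^+$. A system that always ranks it at $\lceil N/4\rceil$ has NDCG tending to $0$, yet obtains $3/4+o(1)$ of the maximal $M^+$.

The theorem also gives a correction at no computational cost. If SmoothI is trained with the weights $d_r-d_{r+1}$ in place of $d_r$, the sums telescope. Under (C1), the expected update then tends to the gradient of the intended metric.

\section{Related Work}
\label{sec:related}

Duchi et al.\ \cite{Duchi13} established the inconsistency of common convex losses for pairwise ranking. Calauz\`enes et al.\ \cite{CUG12} ruled out all convex losses on the scores for AP and ERR. Consistent convex losses for AP do exist if sorting is replaced by another decoder, but they need on the order of $N^2$ outputs \cite{RA16}. The closest work to ours is \cite{CU20}, which shows that consistent losses have bad local minima whenever regression is inconsistent. That result needs no symmetry of the loss. Theorem~\ref{th:loss} assumes symmetry, drops consistency and bounds the regret by an explicit constant. Theorems~\ref{th:scores} and~\ref{th:every} show that the bad optima can be avoided by updates that are not gradients. We know of no earlier separation of this kind in ranking.

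Work on updates with frozen coefficients has mostly sought to relate them to a loss. LambdaLoss \cite{Wang18} does so for LambdaRank \cite{Burges06}, and Qiu et al.\ \cite{Qiu22} justify a stop-gradient by arguing that the omitted term is small. In reinforcement learning, Nota and Thomas \cite{Nota20} showed that a common update is not the gradient of any function. Theorem~\ref{th:smoothi} describes another possibility, in which the update tends to a gradient, but of another metric. StochasticRank \cite{Ust20} obtains global convergence by adding Langevin noise to the gradient of a smoothed metric, and unlike our updates it applies to a shared model. Our expected dynamics use no noise.

Our constructions borrow from other fields. Running a program with a clock and bistable variables is a known way of computing with differential equations \cite{Branicky95}. Moving along a search curve at a speed given by an error signal is the principle of M{\aa}rtensson's adaptive stabilizer \cite{Martensson85}, and is related to regret testing in games \cite{Foster06}. Steering many systems with one input, as in Lemma~\ref{lem:curve}, is the idea of ensemble control \cite{Li09}. What is specific here is that the field must be linear in the unknown distribution and symmetric in the documents, and that the ranking is read from the state being moved.

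\section{Conclusion}
\label{sec:conclusion}

We have separated stop-gradient updates from symmetric losses for the optimization of IR metrics on a single query. For AP and RR, every symmetric loss on a compact domain has a bad local minimum on one of three fixed distributions. A symmetric update reaches the optimal ranking on all three, and the same is possible for any metric when mean relevances are separated. We have also identified, under a density condition, the metric that the update of SmoothI follows at low temperature for P@$K$ and NDCG@$K$, and shown how to restore the intended one.

Our convergent updates enumerate $N!$ rankings and do not share parameters across queries. It remains open whether updates of polynomial cost can achieve approximation guarantees that no symmetric loss achieves, and whether such an advantage persists for shared models.

\end{document}
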